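# Invariant Norms for a Simpler Proof of Universality in Probabilistic Symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Kim, Nguyen, Suleymanzade, An and Hong that probabilistic symmetrization turns a universal approximator into a universal approximator of equivariant functions. Earlier proofs estimate the symmetrization operator. We instead measure inputs and outputs in invariant norms. The error of each sample then equals the error of the base model at another point of the same ball, and universality follows by averaging. The argument covers every compact group, every pair of finite-dimensional representations, and every equivariant distribution. It uses only that orbits are bounded, a property which we show is forced by the existence of an equivariant distribution. The compactness assumption can therefore be removed.

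## 1 Introduction

Learning tasks on graphs, point clouds and physical systems often come with a known symmetry group $G$. One way to respect the symmetry is to wrap an unconstrained model $f_\theta:\mathcal X\to\mathcal Y$ in an average over group transformations. The average may run over the whole group [2], over a frame [3], or over a single learned element [4]. Kim et al. [1] proposed **probabilistic symmetrization**, which draws the transformation from a distribution depending on the input:

$$
\phi_{\theta,\omega}(\mathbf x)=\mathbb E_{g\sim p_\omega(\cdot|\mathbf x)}\big[g\cdot f_\theta(g^{-1}\cdot\mathbf x)\big].\tag{1}
$$

Their main result has two parts. An equivariant $p_\omega$ makes $\phi_{\theta,\omega}$ equivariant, and a universal $f_\theta$ makes it universal among equivariant functions.

The first part is one substitution. For the second, the shortest proof we know follows Yarotsky [2]. It enlarges the domain to a union of orbits and proves that this union is compact. It then shows that averaging fixes the target and moves the error inside the average. Finally, it bounds the operator norms of the output representation and compensates by asking for higher accuracy.

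Our starting point is that universality does not depend on the norms used to state it, so we may choose norms that the group preserves. A ball about the origin is then already a union of orbits, and transforming an output does not change the size of its error. The three steps above are replaced by one equality:

$$
\big|g\cdot f_\theta(g^{-1}\cdot\mathbf x)-\psi(\mathbf x)\big|=\big|f_\theta(g^{-1}\cdot\mathbf x)-\psi(g^{-1}\cdot\mathbf x)\big|,\tag{2}
$$

where $\psi$ is the equivariant target.

We prove all three theorems of [1], keeping their numbering. The simplification concerns universality (Theorem 2), and the renorming behind it is classical. Theorems 1 and 3 receive their standard short proofs so that the account is complete. As a by-product, we answer the question on non-compact groups raised in [1, Appendix A.1.2].

## 2 Invariant Norms for Symmetrization

Section 2.1 states the main result, and Section 2.2 treats the construction of $p_\omega$ from noise. Section 2.3 removes compactness, and Section 2.4 compares our argument with earlier ones. Complete proofs are collected in Appendix A.1.

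**Problem Setup** Let $\mathcal X$ and $\mathcal Y$ be finite-dimensional real vector spaces, each with a norm $\|\cdot\|$. A group $G$ acts on them through representations $\rho_1$ and $\rho_2$, and we write both actions as $g\cdot\mathbf v$. Outside Section 2.3 and its proofs, $G$ is compact and the representations are continuous, as in [1]. A function $\psi:\mathcal X\to\mathcal Y$ is *equivariant* if $\psi(g\cdot\mathbf x)=g\cdot\psi(\mathbf x)$ for all $g$ and $\mathbf x$.

A family of probability distributions $p_\omega(\cdot|\mathbf x)$ on $G$ is *equivariant* if

$$
g\sim p_\omega(\cdot|\mathbf x)\quad\Longrightarrow\quad hg\sim p_\omega(\cdot|h\cdot\mathbf x),\qquad\forall h\in G,\ \mathbf x\in\mathcal X.\tag{3}
$$

For densities with respect to Haar measure, Eq. (3) follows by integrating the condition $p_\omega(g|\mathbf x)=p_\omega(hg|h\cdot\mathbf x)$ of [1]. It also allows distributions without a density. We assume no regularity of $p_\omega$ in $\mathbf x$. As in [1], the expectation in Eq. (1) is presumed to exist, which is automatic for continuous $f_\theta$.

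The family $\{f_\theta\}$ is *universal* if it approximates each continuous function $\mathcal X\to\mathcal Y$ uniformly on each compact set, to any accuracy. All norms on a finite-dimensional space are equivalent. Hence universality holds in one norm if and only if it holds in every norm, and the closed balls of every norm are compact.

### 2.1 Equivariance and Universality

The main result of [1] consists of the following two statements.

**Theorem 1.** *For an equivariant distribution $p_\omega$, Eq. (1) defines an equivariant function, whatever the base function $f_\theta$.*

*Proof.* See Appendix A.1.1. ∎

**Theorem 2.** *Let $\{f_\theta\}$ be universal. For every continuous equivariant $\psi$, compact $\mathcal K\subseteq\mathcal X$ and $\delta>0$, there is a $\theta$ such that $\|\phi_{\theta,\omega}(\mathbf x)-\psi(\mathbf x)\|\le\delta$ for all $\mathbf x\in\mathcal K$ and every choice of $p_\omega$.*

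*Proof.* See Appendix A.1.2. ∎

Thus, for each fixed equivariant $p_\omega$, the functions $\phi_{\theta,\omega}$ are equivariant and approximate all continuous equivariant functions.

Theorem 2 does not require $p_\omega$ to be equivariant. In particular, it applies to the empirical distribution of any $N\ge1$ group elements. The Monte Carlo estimate used in practice therefore meets the same bound for every outcome of the sampling.

### 2.2 Equivariant Distribution from Noise

In [1], a group element is generated as $g=q_\omega(\mathbf x,\boldsymbol\epsilon)$, where $G$ is identified with its image under a faithful representation. The map $q_\omega$ is measurable in the noise $\boldsymbol\epsilon$. The noise has a density $p$ on a finite-dimensional space on which $G$ acts by a representation $\rho'$.

**Theorem 3.** *Suppose that $q_\omega(h\cdot\mathbf x,h\cdot\boldsymbol\epsilon)=h\,q_\omega(\mathbf x,\boldsymbol\epsilon)$ and $p(h\cdot\boldsymbol\epsilon)=p(\boldsymbol\epsilon)$ for all $h,\mathbf x,\boldsymbol\epsilon$. Then the laws $p_\omega(\cdot|\mathbf x)$ of $q_\omega(\mathbf x,\boldsymbol\epsilon)$ satisfy Eq. (3).*

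*Proof.* See Appendix A.1.3. ∎

The further hypothesis $|\det\rho'(h)|=1$ made in [1] holds automatically, as the proof shows.

### 2.3 Non-Compact Groups

Nothing in this section is needed for Theorems 1–3. Kim et al. conjectured that compactness of $G$ can be replaced by compact support of each $p_\omega(\cdot|\mathbf x)$. Our proof of Theorem 2 uses compactness only to know that orbits are bounded, and this already follows from Eq. (3).

**Proposition 1.** *Let $G$ be any group with a $\sigma$-algebra for which left translations, $\rho_1$ and $\rho_2$ are measurable. If Eq. (3) holds on $\mathcal X$, then $\rho_1$ and $\rho_2$ are bounded. Consequently, Theorems 1 and 2 hold for $G$.*

*Proof.* See Appendix A.1.4. ∎

The conjecture is therefore true in the setting of [1], with no support assumption. The reason is that Eq. (3) is restrictive at the origin. To use an unbounded representation, such as the standard representation of the Lorentz group, one must exclude some inputs. On a smaller domain, the conjecture can fail.

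**Proposition 2.** *If $p_\omega$ is defined and equivariant only on an invariant open subset of $\mathcal X$, compact support of each $p_\omega(\cdot|\mathbf x)$ does not imply universality on that subset.*

*Proof.* See Appendix A.1.4. ∎

### 2.4 Relation to Other Universality Proofs

The closest earlier work is Yarotsky's proof for group averaging [2, Propositions 2.1 and 2.2], together with its adaptations to frames [3], canonicalization [4] and Eq. (1) [1]. The table compares that argument with ours. Further sources are credited in Appendix A.2.

| Task | Earlier argument | This paper |
|---|---|---|
| Prepare | Nothing | Define an invariant norm |
| Choose where $f_\theta$ is accurate | Form $G\cdot\mathcal K$ and prove it compact | Take a ball |
| Compare with the target | Show that averaging fixes $\psi$, then use linearity | Eq. (2) |
| Control the output action | Bound $\rho_2$ by a constant $c$, then rescale $\delta$ to $\delta/c$ | Already part of Eq. (2) |
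| Pass to the mean | Triangle inequality | Triangle inequality |

Dym, Lawrence and Siegel [5, Proposition 2.2] give a concise abstract version: a bounded equivariant projection that preserves continuity maps a dense family to a family dense among continuous equivariant functions. Applying it to Eq. (1) still requires proving that the operator is a bounded projection, which is the work in the middle column.

Their continuity hypothesis can also fail here. Let $G=\{\pm1\}$ act on $\mathcal X=\mathcal Y=\mathbb R$ by multiplication. Take $g=\operatorname{sign}(x)$ for $x\ne0$, and take $g$ uniform at $x=0$. This distribution is equivariant, and it sends the constant function $1$ to the sign function.

Working with individual samples also avoids a small slip in [1, Appendix A.1.2], where $\|\mathbb E[g\cdot\mathbf v_g]\|$ is bounded by $c\,\|\mathbb E[\mathbf v_g]\|$ for $\mathbf v_g=(\psi-f_\theta)(g^{-1}\cdot\mathbf x)$. For the action just described, with uniform $g$, $\psi(x)=x$ and $f_\theta=0$, the two sides at $x=1$ are $1$ and $0$. Moving the norm inside the expectation repairs that step.

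## 3 Conclusion

In invariant norms, no sample of a symmetrized model has a larger error on a ball about the origin than the worst error of the base model on that ball. This proves the universality theorem of [1] in its full generality, without an estimate for the symmetrization operator. It also shows that the only property of the group needed is boundedness of its orbits. Appendix A.3 describes the limits of the simplification.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 1 (Section 2.1)

**Theorem 1.** *For an equivariant distribution $p_\omega$, Eq. (1) defines an equivariant function, whatever the base function $f_\theta$.*

*Proof.* Let $g\sim p_\omega(\cdot|\mathbf x)$. By Eq. (3), $hg$ is a sample for the input $h\cdot\mathbf x$. Since $(hg)^{-1}h=g^{-1}$,

$$
\phi_{\theta,\omega}(h\cdot\mathbf x)=\mathbb E\big[hg\cdot f_\theta(g^{-1}\cdot\mathbf x)\big]=h\cdot\phi_{\theta,\omega}(\mathbf x).\qquad∎
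$$

#### A.1.2 Proof of Theorem 2 (Section 2.1)

**Theorem 2.** *Let $\{f_\theta\}$ be universal. For every continuous equivariant $\psi$, compact $\mathcal K\subseteq\mathcal X$ and $\delta>0$, there is a $\theta$ such that $\|\phi_{\theta,\omega}(\mathbf x)-\psi(\mathbf x)\|\le\delta$ for all $\mathbf x\in\mathcal K$ and every choice of $p_\omega$.*

*Proof.* On both $\mathcal X$ and $\mathcal Y$, put

$$
|\mathbf v|=\sup_{g\in G}\|g\cdot\mathbf v\|\ \ge\ \|\mathbf v\|.
$$

This supremum of norms is finite because $G$ is compact, so it is a norm. It satisfies $|h\cdot\mathbf v|=|\mathbf v|$ because $Gh=G$.

Take a ball $B=\{\mathbf x:|\mathbf x|\le R\}$ containing $\mathcal K$, and use universality to choose $\theta$ with $|f_\theta-\psi|\le\delta$ on $B$. For $\mathbf x\in B$ and $g\in G$, the point $g^{-1}\cdot\mathbf x$ lies in $B$. Applying the isometry $g^{-1}$ and using equivariance of $\psi$ gives

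$$
\big|g\cdot f_\theta(g^{-1}\cdot\mathbf x)-\psi(\mathbf x)\big|=\big|f_\theta(g^{-1}\cdot\mathbf x)-\psi(g^{-1}\cdot\mathbf x)\big|\le\delta.
$$

Every sample in Eq. (1) is thus within $\delta$ of $\psi(\mathbf x)$. By the triangle inequality, so is the mean $\phi_{\theta,\omega}(\mathbf x)$. ∎

Continuity of $\psi$ was used only to choose $\theta$. The proof applies unchanged to any equivariant target that the base family approximates uniformly on compact sets.

#### A.1.3 Proof of Theorem 3 (Section 2.2)

**Theorem 3.** *Suppose that $q_\omega(h\cdot\mathbf x,h\cdot\boldsymbol\epsilon)=h\,q_\omega(\mathbf x,\boldsymbol\epsilon)$ and $p(h\cdot\boldsymbol\epsilon)=p(\boldsymbol\epsilon)$ for all $h,\mathbf x,\boldsymbol\epsilon$. Then the laws $p_\omega(\cdot|\mathbf x)$ of $q_\omega(\mathbf x,\boldsymbol\epsilon)$ satisfy Eq. (3).*

*Proof.* By invariance of $p$, the random vector $h\cdot\boldsymbol\epsilon$ has density $|\det\rho'(h)|^{-1}p$. Both this density and $p$ integrate to one, so they coincide. Hence

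$$
q_\omega(h\cdot\mathbf x,\boldsymbol\epsilon)\ \overset{d}{=}\ q_\omega(h\cdot\mathbf x,h\cdot\boldsymbol\epsilon)=h\,q_\omega(\mathbf x,\boldsymbol\epsilon),
$$

which is Eq. (3). ∎

#### A.1.4 Proof of Proposition 1 and Proposition 2 (Section 2.3)

**Proposition 1.** *Let $G$ be any group with a $\sigma$-algebra for which left translations, $\rho_1$ and $\rho_2$ are measurable. If Eq. (3) holds on $\mathcal X$, then $\rho_1$ and $\rho_2$ are bounded. Consequently, Theorems 1 and 2 hold for $G$.*

*Proof.* The origin is fixed by $G$, so Eq. (3) makes $\mu=p_\omega(\cdot|\mathbf 0)$ a left-invariant probability measure. Let $\rho$ be either representation. The measurable sets

$$
A_M=\big\{g:\|\rho(g)\|_{\mathrm{op}}\le M,\ \|\rho(g)^{-1}\|_{\mathrm{op}}\le M\big\},\qquad M=1,2,\dots,
$$

increase to $G$, so $\mu(A_M)>1/2$ for some $M$. For each $h\in G$, the sets $hA_M$ and $A_M$ both have measure greater than $1/2$, and therefore intersect. Thus $h=ba^{-1}$ for some $a,b\in A_M$, and $\|\rho(h)\|_{\mathrm{op}}\le M^2$.

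It follows that the supremum in Appendix A.1.2 is finite. This was the only use of compactness of $G$ in the proofs of Theorems 1 and 2. ∎

**Proposition 2.** *If $p_\omega$ is defined and equivariant only on an invariant open subset of $\mathcal X$, compact support of each $p_\omega(\cdot|\mathbf x)$ does not imply universality on that subset.*

*Proof.* Let $G=(\mathbb R,+)$ act on $\mathcal X=\mathbb R^2$ by $t\cdot(a,b)=(a+tb,b)$, and trivially on $\mathcal Y=\mathbb R$. Put $s(b)=1/(b-1)$ for $b\ne1$, and $s(1)=0$. On the invariant half-plane $b>0$, let $p_\omega(\cdot|(a,b))$ be the point mass at $(a-s(b))/b$. Acting on the input by $t$ adds $t$ to this number, so $p_\omega$ is equivariant. Eq. (1) becomes

$$
\phi_{\theta,\omega}(a,b)=f_\theta(s(b),b).
$$

The compactly supported continuous functions form a universal family. Each of them gives $\phi_{\theta,\omega}(0,b)=0$ for all $b>1$ sufficiently close to $1$. The invariant target $\psi=1$ therefore cannot be approximated on $\{0\}\times[1,2]$ with error less than $1$. ∎

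### A.2 Extended Related Work (Continued from Section 2.4)

**Invariant Norms** Taking a supremum over an orbit is the textbook way to make a bounded group of operators act by isometries. It is a counterpart of Weyl's averaging of an inner product. Isometric actions are also familiar in equivariant learning. They underlie the mean-square analysis of group averaging in [8] and the approximation rates in [9]. A density statement on invariant compact sets, for uniform averaging over a finite group, appears in [10, Lemma 3.2]. We claim none of these ideas as new.

**Equivariance in Distribution** The proof of Theorem 1 is the substitution used in [1], written with random variables. Eq. (3) is the standard measure-theoretic form of equivariance [5, 6, 7], and its derivation from the density condition is given in general in [6, Proposition 3.18]. Representing equivariant distributions as functions of noise was studied by Bloem-Reddy and Teh [7]. Theorem 3 is an instance of the fact that equivariant Markov kernels compose, which is part of the framework of Cornish [6].

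**Non-Compact Groups** Proposition 1 adapts the classical overlapping-translates argument that a locally compact group of finite Haar measure is compact. The corresponding obstruction to group averaging is discussed in [12]. Universality results for non-compact groups under additional boundedness or support conditions appear in [3, 11].

### A.3 Limitations (Continued from Section 3)

The earlier proof is already short, so the gain is modest: one classical change of norm replaces the separate treatments of the domain, the averaging operator and the output action. We do not shorten the known arguments for Theorems 1 and 3.

Nor do we improve the approximation rate in the original norm. The constant $c$ of the earlier proof is absorbed by the equivalence of norms, since $\|\mathbf y\|\le|\mathbf y|\le c\|\mathbf y\|$. The guarantee for finitely many samples can also be extracted from that proof once its slip is repaired. This guarantee concerns accuracy only, and exact equivariance still holds in general only for the expectation.
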